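# The Limits of Sparse Kernel Features: Optimal Convergence and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature map turns a kernel machine into a linear model, and one training pass then costs the number of nonzeros in the feature matrix. Dense maps need about $1/\epsilon$ features to reach precision $\epsilon$. Random Binning (RB) produces a wide but sparse matrix and often converges much faster, which led Wu, Yen, Chen and Yan to ask whether some feature maps of a kernel are inherently faster than others. We answer this question for the Laplacian kernel by determining how many nonzeros per sample the *best* feature map needs in the worst case. The map may have any width and may depend on the data. Let $\Lambda=\ln(1/\epsilon)$. In dimension $d\le 2\Lambda$ the answer is $(\Theta(\Lambda/d))^d$. In dimension $d\ge2\Lambda$ it is $\epsilon^{-1+\Theta(1/\ln(d/\Lambda))}$, up to a factor $O(\Lambda)$, and RB attains this once its bins are pruned by leverage scores. Sparsity therefore gives a polynomial speedup on all data exactly when $d=O(\Lambda)$. In particular, in any dimension $\omega(\log N)$ there are $N$ points for which every spectral approximation $ZZ^T+I$ of the regularized kernel matrix needs $N^{2-o(1)}$ nonzeros in $Z$. This lower bound is unconditional and extends to the Gaussian and Matérn kernels.

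## 1. Introduction

Kernel machines fit nonlinear predictors by convex optimization, but their $N\times N$ kernel matrix $K$ is too large to handle when the number of samples $N$ is large. The usual remedy replaces $K$ by $ZZ^T$ and trains a linear model on the feature matrix $Z$. An iterative solver then spends $\mathrm{nnz}(Z)$ operations per pass, so the relevant cost is the number of nonzeros per sample, $R=\mathrm{nnz}(Z)/N$. The quality of $Z$ is measured by the smallest regularization level $\epsilon$ at which it can stand in for the kernel [2, 11].

Most work concerns dense matrices, for which $R$ is the number of columns. The Nyström method [21, 15] and Random Fourier features [18, 23] reach precision $\epsilon$ with about $1/\epsilon$ columns. Sampling by leverage scores lowers this to about the effective dimension of the data [1, 2, 3], but the effective dimension can be of order $1/\epsilon$ even on the real line. The known lower bounds count columns or bound norms [8, 10], or they concern one sampling scheme [2]. They do not exclude a matrix with very many columns and few nonzeros per row.

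Random Binning (RB) [18] produces such a matrix. Wu, Yen, Chen and Yan [22] found that it can outperform dense methods by orders of magnitude. They explained this by a rate $O(1/(\kappa R))$, where $\kappa$ measures how well a random grid spreads the data and can be close to $1$. Kapralov et al. [11] showed that $O(\epsilon^{-1}\log N)$ independent grids always suffice and that this many can be necessary, already in one dimension. Sparse multiscale features are also known in low dimension [6, 7]. Sparsity lower bounds exist for dimensionality reduction [16], but they rely on a small target dimension. To our knowledge, no nontrivial bound on $R$ was known that holds for kernel feature maps of unrestricted width.

A kernel has many feature maps, and Wu et al. asked whether the choice among them affects the rate of convergence. We study the strongest form of their question: *what is the best rate that any feature map can guarantee with $R$ nonzeros per sample?* Let $d$ be the input dimension and $\Lambda=\ln(1/\epsilon)$. We make four contributions.

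First, we show that a speedup over $1/R$ is available on every data set. For the Laplacian kernel, RB with pruned bins needs only $O(\Lambda)\,\epsilon^{-1+\Omega(1/\ln(2+d/\Lambda))}$ nonzeros per sample. The number of bins kept at a point is governed by a three-point collision kernel, whose effective dimension is small however the data are placed.

Second, we prove that no feature map does better in high dimension, apart from the constant in the exponent and logarithmic factors. The hard data are random vertices of a cube. For features of bounded norm, the lower bound also holds for the objective gap studied in [22].

Third, we settle the low-dimensional case. The optimal number of nonzeros is $(\Theta(\Lambda/d))^d$, so in fixed dimension the best rate is $\exp(-\Theta(R^{1/d}))$. The construction is of a known sparse-grid type, and the new part is its optimality among all feature maps.

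Finally, we extend the high-dimensional lower bound to product kernels and to all mixtures of Gaussian kernels.

The upper bounds build on leverage-score sampling [19, 1] and hierarchical bases [6]. The lower bounds use hypercontractivity [5] to control functions of small support. This idea goes back to Kahn, Kalai and Linial [9] and underlies lower bounds for hashing [14]. Related spectral arguments appear in work on rigidity with bounded entries [13] and on sparse approximations of the semidefinite cone [4].

## 2. Sparse Features as Kernel Approximation

We consider regularized risk minimization in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$ with $k(x,x)=1$:
$$
\min_{f\in\mathcal H}\;F(f):=\frac\lambda2\|f\|_{\mathcal H}^2+\frac1N\sum_{i=1}^N L(f(x_i),y_i).
$$
Unless stated otherwise, $k$ is the Laplacian kernel $k(x,x')=\exp(-\sum_j|x_j-x_j'|)$. The bandwidth is absorbed into the data, which are arbitrary. Throughout, $0<\epsilon\le e^{-4}$ and $\Lambda=\ln(1/\epsilon)$. The letters $c,C$ denote positive absolute constants whose values may change.

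### 2.1 Learning with Feature Matrices

On $\mathbb R^N$ we use the averaged inner product $\langle u,v\rangle=u^Tv/N$ and the averaged norms $\|u\|_q$. We write $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$, and $|w|$ for the ordinary Euclidean norm of a coefficient vector. The *density* $p(u)$ is the fraction of nonzero entries of $u$.

A feature matrix $Z$ has $N$ rows and any number of columns $z_1,z_2,\dots$. Put
$$
T=\frac KN,\qquad T_Z=\frac{ZZ^T}N=\sum_jz_j\otimes z_j,\qquad R(Z)=\frac{\mathrm{nnz}(Z)}N=\sum_jp(z_j).
$$
Then $\operatorname{tr}T=1$, and $\operatorname{tr}T_Z$ is the average squared norm of a row of $Z$. We use the standard spectral notion of approximation [2, 11].

**Definition 1.** Let $A=T+\epsilon I$. The matrix $Z$ is *$\epsilon$-accurate* if
$$
\tfrac12A\;\preceq\;T_Z+\epsilon I\;\preceq\;\tfrac32A. \tag{1}
$$

To see why $\epsilon$ is a convergence rate, let $F_Z(w)$ be the objective of the linear model $Zw$ with penalty $\frac\lambda2|w|^2$. For the square loss $L(a,y)=\frac12(a-y)^2$,
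$$
2\min_wF_Z(w)=\min_w\big(\|Zw-y\|_2^2+\lambda|w|^2\big)=\lambda\langle y,(T_Z+\lambda I)^{-1}y\rangle. \tag{2}
$$
If $y_i=f(x_i)$ with $f\in\mathcal H$, then $y\otimes y\preceq\|f\|_{\mathcal H}^2T$ by Cauchy–Schwarz. With $\lambda=\epsilon$, (1) and (2) give
$$
\min_wF_Z(w)-F(f)\le\frac\epsilon2\|f\|_{\mathcal H}^2. \tag{3}
$$
Thus $\epsilon$ plays the role of $1/(\kappa R)$ in [22].

### 2.2 The Optimal Number of Nonzeros

**Definition 2.** $R^*(d,\epsilon)$ is the supremum, over all finite data sets in $\mathbb R^d$, of the least $R(Z)$ among $\epsilon$-accurate matrices $Z$.

The function $R^*$ is nondecreasing in $d$ and nonincreasing in $\epsilon$. A single data point shows that $R^*\ge1$. Keeping the eigenvectors of $T$ with eigenvalue above $\epsilon/2$ shows that $R^*\le2/\epsilon$.

**Theorem 1.** *For the Laplacian kernel,*
$$
\Big(\frac{c\Lambda}d\Big)^d\le R^*(d,\epsilon)\le\Big(\frac{C\Lambda}d\Big)^d\qquad\text{if }d\le2\Lambda, \tag{4}
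$$
$$
\frac c\Lambda\,\epsilon^{-1+\frac4{\ln(d/\Lambda)}}\le R^*(d,\epsilon)\le C\Lambda\,\epsilon^{-1+\frac c{\ln(d/\Lambda)}}\qquad\text{if }d\ge2\Lambda. \tag{5}
$$

Section 3 proves the upper bounds and Section 4 the lower bounds.

**Corollary 1.** *As $\epsilon\to0$, we have $R^*=\epsilon^{-o(1)}$ if and only if $d=o(\Lambda)$, and $R^*=\epsilon^{-1+o(1)}$ if and only if $d=\omega(\Lambda)$.*

*Proof.* The two "if" statements follow from (4), (5) and $R^*\le2/\epsilon$. If $d\ge\delta\Lambda$ along a subsequence, apply (4) in dimension $d'=\lfloor\min(\delta,c/e)\Lambda\rfloor$ to get $R^*\ge e^{d'}=\epsilon^{-\Omega(1)}$. If $d=O(\Lambda)$ along a subsequence, monotonicity and (5) give $R^*\le\epsilon^{-1+\Omega(1)}$. ∎

The exponent in (5) has a simple interpretation. On a $d$-dimensional cube, the leading $1/\epsilon$ eigenfunctions are polynomials of degree up to about $t=\Lambda/\ln(d/\Lambda)$. Such a polynomial can be concentrated on an $e^{-\Theta(t)}$ fraction of the cube and on no smaller fraction. Theorem 1 says that $e^{\Theta(t)}$ is the speedup that sparsity can guarantee on arbitrary data.

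## 3. Faster Convergence of Binning Features

### 3.1 Pruned Random Binning

An RB grid cuts each coordinate axis into equal intervals, independently across coordinates. The width has density $\delta e^{-\delta}$ and the shift is uniform. Two real numbers $a,a'$ fall into the same interval with probability $e^{-|a-a'|}$ [18]. If $1_b\in\mathbb R^N$ is the indicator of the bin $b$, one grid therefore satisfies
$$
\mathbb E\sum_b1_b\otimes1_b=T,\qquad \operatorname{tr}\sum_b1_b\otimes1_b=1.
$$
Algorithm 1 draws many grids and keeps each bin with probability proportional to its leverage score. It runs in time polynomial in $N$, $d$ and $1/\epsilon$.

> **Algorithm 1: Pruned Random Binning**
>
> Set $\rho=500\Lambda$ and $M=\lceil\rho/\epsilon\rceil$.
> 1. Draw $M$ independent RB grids.
> 2. For each nonempty bin $b$ of each grid, compute $q_b=\min\{1,\rho\langle1_b,A^{-1}1_b\rangle/M\}$.
> 3. Independently keep $b$ with probability $q_b$, and give it the column $1_b/\sqrt{Mq_b}$.

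The number of nonzeros at a point $x_0$ depends only on the bins that contain $x_0$. This suggests the following quantity.

**Definition 3.** The *anchored kernel* $k_{x_0}(x,x')$ is the probability that $x$, $x'$ and $x_0$ lie in one bin of a random grid. Let $T_{x_0}$ be its kernel matrix divided by $N$. The *anchored dimension* is
$$
\Delta(x_0)=\operatorname{tr}\big(T_{x_0}(T_{x_0}+\epsilon I)^{-1}\big).
$$

**Lemma 1.** *For every data set in $\mathbb R^d$ and every $x_0$, we have $\Delta(x_0)\le\epsilon^{-1+c/\ln(2+d/\Lambda)}$.*

*Proof.* Translate so that $x_0=0$. Three numbers share an interval exactly when the two extreme ones do. Hence $k_0(x,x')$ is the product over $j$ of the inner products of $\phi(x_j)$ and $\phi(x_j')$, where
$$
\phi(a)=e^{-|a|}\Big(1,\;s\mapsto e^{|s|/2}\,\mathbf 1[s\text{ lies between }0\text{ and }a]\Big)\in\mathbb R\oplus L^2(\mathbb R).
$$
Indeed, the inner product of $\phi(a)$ and $\phi(a')$ is $e^{-\max(|a|,|a'|)}$ for equal signs and $e^{-|a|-|a'|}$ otherwise.

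Let $V_0=\mathbb R\oplus0$. For $m\ge1$, let $V_m$ be spanned by $V_0$ and the functions $e^{|s|/2}1_J(s)$, where $J$ ranges over the dyadic intervals of length $2^{-m}$ in $[-m,m]$. These spaces are nested, and $\dim V_m=1+2m2^m\le5^m$. Moreover
$$
\operatorname{dist}(\phi(a),V_m)^2\le2^{-m}\qquad\text{for all }a. \tag{6}
$$
For $|a|\le m$, this follows by dropping the last partial interval. For $|a|>m$, it follows from $\|\phi(a)\|^2=e^{-|a|}$.

Choose an orthonormal basis adapted to the spaces $V_m$, and let $\phi_\alpha(a)$ be the coordinates of $\phi(a)$. Fix an integer $n\ge2$. Give a basis vector the weight $\omega_\alpha=1$ if it lies in $V_0$, the weight $2$ if it lies in $V_n\ominus V_0$, and the weight $2^{1+i/2}$ if it lies in $V_{n+i}\ominus V_{n+i-1}$ for $i\ge1$. By (6) and $2u-u^2\le1$,
$$
\sum_\alpha\omega_\alpha\phi_\alpha(a)^2\le e^{-2|a|}+2\big(e^{-|a|}-e^{-2|a|}\big)+\sum_{i\ge1}2^{1+i/2}\,2^{1-n-i}\le1+10\cdot2^{-n}. \tag{7}
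$$
The dimension bound gives
$$
\sum_\alpha\omega_\alpha^{-4n}\le1+5^n2^{-4n}\sum_{i\ge0}(5\cdot2^{-2n})^i\le1+10\cdot2^{-n}. \tag{8}
$$

Now let $\alpha$ index the tensor-product basis, with product weights. The bounds (7) and (8) are raised to the power $d$. Write $T_0=\sum_\alpha v_\alpha\otimes v_\alpha$, where $v_\alpha\in\mathbb R^N$ lists coordinate $\alpha$ over the data, and put $m_\alpha=\|v_\alpha\|_2^2$. Since $v_\alpha\otimes v_\alpha\preceq T_0$, we have, for $\theta=4n/(4n+1)$,
$$
\Delta(0)=\sum_\alpha\langle v_\alpha,(T_0+\epsilon I)^{-1}v_\alpha\rangle\le\sum_\alpha\min(1,m_\alpha/\epsilon)\le\epsilon^{-\theta}\sum_\alpha m_\alpha^\theta.
$$
Hölder's inequality bounds the last sum by $(\sum m_\alpha\omega_\alpha)^\theta(\sum\omega_\alpha^{-4n})^{1-\theta}$. Therefore
$$
\Delta(0)\le\exp\Big(\Lambda-\frac\Lambda{4n+1}+10\,d\,2^{-n}\Big).
$$
Take $n=\lceil2\log_2(2+d/\Lambda)\rceil+12$. Then $2^{n/2}\ge64d/\Lambda$ and $2^{n/2}\ge4n+1$, so $10d2^{-n}\le\Lambda/(8n+2)$. Hence $\Delta(0)\le\epsilon^{-1+1/(8n+2)}$. ∎

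**Theorem 2.** *For every data set in $\mathbb R^d$, with probability at least $3/4$, the output of Algorithm 1 is $\epsilon$-accurate, has $\operatorname{tr}T_Z\le10$, and satisfies*
$$
R(Z)\le C\Lambda\,\epsilon^{-1+c/\ln(2+d/\Lambda)}.
$$

*Proof.* We use the intrinsic matrix Bernstein inequality [20, Theorem 7.7.1]. If the $X_i$ are independent, centered and symmetric, with $\|X_i\|\le g$ and $\sum\mathbb EX_i^2\preceq V$, then for $u\ge\|V\|^{1/2}+g/3$,
$$
\Pr\Big[\Big\|\sum X_i\Big\|\ge u\Big]\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+gu/3}\Big).
$$
Suppose that $Y_i\succeq0$ are independent and that each is either deterministic or of norm at most $1/\rho$. Suppose also that $\Sigma=\sum\mathbb EY_i$ has norm at most $2$ and trace at most $1/\epsilon$. Take $X_i=Y_i-\mathbb EY_i$ and $V=(\Sigma+Q)/\rho$, where $Q$ is any rank-one projector. This gives
$$
\Pr\Big[\Big\|\sum Y_i-\Sigma\Big\|\ge\tfrac14\Big]\le8(1+1/\epsilon)e^{-\rho/100}\le0.01. \tag{9}
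$$

Apply (9) first to the $M$ grids, each of which contributes $M^{-1}A^{-1/2}(\sum_b1_b\otimes1_b)A^{-1/2}$. This matrix has norm at most $1/(\epsilon M)\le1/\rho$. On success, the sum over the grids has norm at most $5/4$ and trace at most $1/\epsilon$.

Condition on such grids and apply (9) to the pruning step. A kept bin contributes $(Mq_b)^{-1}A^{-1/2}(1_b\otimes1_b)A^{-1/2}$, which has norm $1/\rho$ unless $q_b=1$. With probability at least $0.98$, the two steps give $\|A^{-1/2}(T_Z-T)A^{-1/2}\|\le1/2$, which is (1).

It remains to count nonzeros. Let $b(x_0)$ be the bin of $x_0$ in a random grid. Then $\mathbb E\,1_{b(x_0)}\otimes1_{b(x_0)}=T_{x_0}\preceq T$. The expected number of kept bins that contain $x_0$ is thus at most
$$
\rho\,\mathbb E\langle1_{b(x_0)},A^{-1}1_{b(x_0)}\rangle=\rho\operatorname{tr}(A^{-1}T_{x_0})\le\rho\,\Delta(x_0).
$$
Average over the data points and apply Lemma 1 to bound $\mathbb ER(Z)$. Also $\mathbb E\operatorname{tr}T_Z=1$. By Markov's inequality, each of $R(Z)$ and $\operatorname{tr}T_Z$ exceeds ten times its mean with probability at most $0.1$. ∎

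Since $\ln(2+d/\Lambda)\le2\ln(d/\Lambda)$ for $d\ge2\Lambda$, this proves the upper bound in (5). Note that the bins are not assumed to be small. A few bins may contain most of the data, in which case Lemma 1 shows that few such bins need to be kept.

### 3.2 Multiscale Binning

In low dimension it is better to use nested bins and to place a hat-shaped function on each. The construction below is a version of the hierarchical basis [6, 7], arranged to cover all of $\mathbb R^d$.

**Theorem 3.** *There is a deterministic feature map on $\mathbb R^d$, with feature vectors of norm at most $1$ and at most $(C(1+\Lambda/d))^d$ nonzeros, that is $\epsilon$-accurate on every data set.*

*Proof.* We first show that an exact feature map can be truncated. Suppose that $Z$ is obtained from an exact map by deleting, in each row, entries whose squares sum to at most $\epsilon/9$. Then $\langle v,T_Zv\rangle^{1/2}$ and $\langle v,Tv\rangle^{1/2}$ differ by at most $\sqrt\epsilon\,\|v\|_2/3$. Hence
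$$
|\langle v,(T_Z-T)v\rangle|\le\big(\tfrac13+\tfrac19\big)\langle v,Av\rangle, \tag{10}
$$
and $Z$ is $\epsilon$-accurate.

In one dimension, $e^{-|a-a'|}=\int g_ag_{a'}$, where $g_a(s)=\sqrt2\,e^{s-a}\mathbf 1[s\le a]$. Expand $g_a$ in the following weighted Haar basis of $L^2(\mathbb R)$. For each integer interval $J=[m,m+1)$, take the normalized function $e^s1_J$. For each dyadic interval $J$ of length at most $1$, take a unit function that is supported on $J$, is a multiple of $e^s$ on each half of $J$, and is orthogonal to $e^s1_J$.

A function of the second kind has nonzero coefficient only if $a\in J$. Give it depth $\ell$ if $|J|=2^{-\ell}$. A function of the first kind has nonzero coefficient only if $m\le\lfloor a\rfloor$. Give it depth $\ell=\lfloor a\rfloor-m$. For each $a$ there are two functions of each depth $\ell\ge0$, and each squared coefficient is at most $\int_Jg_a^2\le2^{1-\ell}$.

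Take the tensor product over the coordinates. At each point keep the entries of total depth at most $H=\lceil2\log_2(9/\epsilon)\rceil+8d$. The deleted squares sum to at most
$$
2^{-H/2}\Big(\sum_{\ell\ge0}4\cdot2^{-\ell/2}\Big)^d\le2^{-H/2}16^d\le\epsilon/9.
$$
The number of entries kept is at most $2^d\binom{H+d}d\le(C(1+\Lambda/d))^d$. ∎

This proves the upper bound in (4).

## 4. Limits on the Convergence of All Sparse Features

### 4.1 High Dimension

Place the data on a scaled copy of the cube $\{-1,1\}^d$, and label its vertices by their sign vectors. Let $\chi_S(x)=\prod_{j\in S}x_j$ be the parity functions. For a cube of side $s$, the Laplacian kernel equals
$$
\prod_{j=1}^d(1-u+u\,x_jx_j')=\sum_Su^{|S|}(1-u)^{d-|S|}\chi_S(x)\chi_S(x'),\qquad1-2u=e^{-s}. \tag{11}
$$

More generally, consider any kernel that has the form $\sum_S\mu_{|S|}\chi_S(x)\chi_S(x')$ on the cube. Fix a degree $t\ge1$ with $\mu_t>0$, and put
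$$
D=\binom dt,\qquad\gamma=\mu_tD\le1.
$$
For $|S|=t$, let $f_S=\mu_t^{-1}\mathbb E_{x'}[\chi_S(x')k(\cdot,x')]$, where $x'$ is a uniform vertex. This function agrees with $\chi_S$ on the cube, and $\|f_S\|_{\mathcal H}^2=D/\gamma$.

The next theorem shows that a feature matrix cannot fit these functions unless it has many dense columns.

**Theorem 4.** *Let $B\ge1$, $\zeta=\gamma/(1000B)$ and $\tau=4\zeta^2\,9^{-t}$. Draw $N\ge D\ln(2D)/\zeta^2$ vertices independently and uniformly. With probability at least $1/2$, the following holds for every $0<\lambda\le\gamma/(100D)$ and every feature matrix $Z$ with $\operatorname{tr}T_Z\le B$.*

*If at most $D/2$ columns of $Z$ have density above $\tau$, then, for the square loss with labels $y_i=\chi_S(x_i)$,*
$$
\mathbb E_S\Big[\min_wF_Z(w)-F(f_S)\Big]\ge3\lambda\,\|f_S\|_{\mathcal H}^2, \tag{12}
$$
*where $S$ is uniform among the sets of size $t$. In particular, (12) holds whenever $R(Z)\le\tau D/2$.*

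*Proof.* We first show that sparse vectors are nearly orthogonal to all the sampled parities. Let $\varphi(x)=(\chi_S(x))_{|S|=t}$ and $\varphi_i=\varphi(x_i)$, so that $|\varphi_i|^2=D$ and $\mathbb E\varphi_i\varphi_i^T=I$. Define $\Psi:\mathbb R^D\to\mathbb R^N$ by $(\Psi a)_i=a^T\varphi_i$. With the averaged inner product on $\mathbb R^N$, we have $\Psi^*\Psi=\frac1N\sum_i\varphi_i\varphi_i^T$, which has trace $D$.

Independent centered symmetric $D\times D$ matrices with $\|X_i\|\le g$ and $\|\sum\mathbb EX_i^2\|\le v$ satisfy $\mathbb E\|\sum X_i\|\le\sqrt{2v\ln(2D)}+\frac g3\ln(2D)$ [20, Theorem 6.1.1]. Let $\sigma_i$ be independent random signs. Taking $g=v=D/N$ gives
$$
\mathbb E\|\Psi^*\Psi-I\|\le2\zeta,\qquad\mathbb E\Big\|\frac1N\sum_i\sigma_i\varphi_i\varphi_i^T\Big\|\le2\zeta. \tag{13}
$$

Set $\theta=9^t/(4\zeta)$ and
$$
G=\sup_{|a|=1}\frac1N\sum_i\big((a^T\varphi_i)^2-\theta\big)_+.
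$$
Bonami's lemma [5; 17, Section 9.1] states that $\mathbb Ef^4\le9^t(\mathbb Ef^2)^2$ for every polynomial $f$ of degree at most $t$ on the cube. Since $(s-\theta)_+\le s^2/(4\theta)$, each summand of $G$ has mean at most $\zeta$ for fixed $a$.

Now apply symmetrization, followed by the contraction principle for the $1$-Lipschitz function $s\mapsto(s-\theta)_+$ [12, Chapters 4 and 6]. Together with (13), they give
$$
\mathbb EG\le\zeta+2\,\mathbb E\sup_{|a|=1}\frac1N\sum_i\sigma_i(a^T\varphi_i)^2\le5\zeta.
$$
By Markov's inequality, with probability at least $1/2$ we have both $G\le20\zeta$ and $\|\Psi^*\Psi-I\|\le8\zeta$. Fix such a sample.

For any set $J$ of at most $\tau N$ indices and any unit vector $a$,
$$
\frac1N\sum_{i\in J}(a^T\varphi_i)^2\le\tau\theta+G\le21\zeta.
$$
Cauchy–Schwarz on the support of $z$ therefore gives
$$
|\Psi^*z|^2\le21\zeta\,\|z\|_2^2\qquad\text{whenever }p(z)\le\tau. \tag{14}
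$$

Next we remove the dense columns. Let $\Pi$ be the projector in $\mathbb R^D$ onto the orthogonal complement of the vectors $\Psi^*z_j$ with $p(z_j)>\tau$. Its rank is at least $D/2$, so
$$
\operatorname{tr}(\Pi\Psi^*\Psi)\ge(1-8\zeta)D/2\ge0.49D.
$$
The map $\Pi\Psi^*$ annihilates the dense columns, and (14) applies to the others. Since $\sum_j\|z_j\|_2^2\le B$,
$$
\operatorname{tr}\big(\Pi\Psi^*(T_Z+\lambda I)\Psi\Pi\big)\le21\zeta B+\lambda D\le0.031\gamma.
$$
Apply Cauchy–Schwarz for the trace inner product to $(T_Z+\lambda I)^{1/2}\Psi\Pi$ and $(T_Z+\lambda I)^{-1/2}\Psi$. This yields
$$
\frac1D\operatorname{tr}\big(\Psi^*(T_Z+\lambda I)^{-1}\Psi\big)\ge\frac{0.49^2\,D}{0.031\,\gamma}\ge7\|f_S\|_{\mathcal H}^2.
$$
The columns of $\Psi$ are the label vectors. By (2), the left side equals $\frac2\lambda\mathbb E_S\min_wF_Z(w)$. Subtracting $F(f_S)=\frac\lambda2\|f_S\|^2_{\mathcal H}$ from the resulting bound proves (12). ∎

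*Proof of the lower bound in (5).* For any $d'>2t$, the side of a $d'$-dimensional cube can be chosen so that $u=t/d'$ in (11). Then $\gamma$ is the probability that a binomial variable with mean $t$ equals its mode $t$. Its variance is at most $t$, so Chebyshev's inequality gives
$$
\gamma\ge\frac{3/4}{4\sqrt t+1}\ge\gamma_t:=\frac1{7\sqrt t}.
$$

We may assume that $\ln(d/\Lambda)\ge4$, since otherwise the claim follows from $R^*\ge1$. Put
$$
t=\Big\lceil\frac\Lambda{\ln(d/\Lambda)}\Big\rceil,\qquad N=\lfloor1/\epsilon\rfloor,\qquad D_0=\frac{\gamma_t^2N}{4\cdot10^6\Lambda}.
$$
We claim that
$$
R^*(d,\epsilon)\ge\frac{c\,\gamma_t^4}{9^t\Lambda\,\epsilon}. \tag{15}
$$
If $D_0<9^t$, this again follows from $R^*\ge1$. Otherwise $\binom{2t+1}t\le D_0$. Since $t\le\Lambda$, we also have $\binom dt\ge(d/\Lambda)^t\ge1/\epsilon>D_0$. Consecutive values of $\binom{d'}t$ differ by a factor of at most $2$ when $d'>2t$. Hence some $d'$ with $2t<d'<d$ has $D_0/2\le\binom{d'}t\le D_0$.

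Apply Theorem 4 in dimension $d'$ with $B=2$ and $\lambda=\epsilon$. The choice of $D_0$ ensures its conditions on $N$ and $\lambda$. If $Z$ is $\epsilon$-accurate, taking traces in (1) gives $\operatorname{tr}T_Z\le\frac32+\frac12\epsilon N\le2$. Moreover, (3) rules out (12). Therefore $R(Z)>\tau D_0/4$, which proves (15).

Finally, $\gamma_t^{-4}9^t\le Ct^29^t\le C\,36^t\le C\epsilon^{-4/\ln(d/\Lambda)}$. ∎

Note that the hard data set has only $\lfloor1/\epsilon\rfloor$ points. Taking $\epsilon=1/N$ gives a quadratic barrier for a unit ridge.

**Corollary 2.** *If $d=\omega(\log N)$, there are $N$ points in $\mathbb R^d$ for which every matrix $Z$ with $\frac12(K+I)\preceq ZZ^T+I\preceq\frac32(K+I)$ has at least $N^{2-o(1)}$ nonzeros.*

In contrast, a graph Laplacian always has a spectral approximation whose factor has nearly linear size [19]. By Theorem 3, so does $K+I$ when $d=o(\log N)$, with size $N^{1+o(1)}$.

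Theorem 4 also applies directly to the criterion of [22], without reference to (1). Take $R=\tau D/2$ and $\lambda=\gamma/(100D)$. Consider any randomized feature map that is chosen without the labels and has $\operatorname{tr}T_Z\le B=O(1)$ and $R(Z)\le R$. By (12), some fixed target $f_S$ has expected objective gap at least $\|f_S\|_{\mathcal H}^2/(\kappa R)$, where
$$
\kappa=O(t^{3/2}9^t).
$$
For fixed $t$, that is, for $d=R^{\Omega(1)}$, sparsity improves the rate $1/R$ by at most a constant factor on these data.

### 4.2 Low Dimension

In low dimension the cost is spread over many scales. We add up their contributions by assigning each column a charge that is at most proportional to its density.

**Theorem 5.** *For every $d\ge1$, we have $R^*(d,\epsilon)\ge(c\Lambda/d)^d$.*

*Proof.* Let $n=\lfloor\epsilon^{-1/4}\rfloor$, so that $\ln n\ge\Lambda/8$. Take the grid $\{1/n,2/n,\dots,1\}^d$ as the data.

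*Step 1: a diagonal model for the kernel.* For $d=1$, the matrix $K$ has entries $r^{|i-j|}$ with $r=e^{-1/n}$. Its inverse is tridiagonal, and
$$
\langle f,T^{-1}f\rangle=\frac r{1-r^2}\sum_{i<n}(f_{i+1}-f_i)^2+\frac{1-r}{1+r}\sum_if_i^2+\frac r{1+r}(f_1^2+f_n^2).
$$
Let $Q(f)=\|f\|_2^2+n\sum_{i<n}(f_{i+1}-f_i)^2$. Since $f_i^2\le2Q(f)$, the form above is within absolute constant factors of $Q$. The form $Q$ is diagonal in the orthonormal cosine basis
$$
u_1=1,\qquad u_m(i)=\sqrt2\cos((m-1)\vartheta_i)\quad(2\le m\le n),\qquad\vartheta_i=\pi(i-\tfrac12)/n.
$$
Its eigenvalues are $1+4n^2\sin^2\frac{\pi(m-1)}{2n}=\Theta(m^2)$.

For general $d$ and $m\in\{1,\dots,n\}^d$, let $u_m$ be the product basis vector and write $[m]=m_1\cdots m_d$. Put $W=\sum_m[m]^{-2}u_m\otimes u_m$. Taking tensor powers gives an absolute constant $a\ge1$ with
$$
a^{-d}W\preceq T\preceq a^dW. \tag{16}
$$
We may assume that $2a^d\le\epsilon^{-1/2}$. Otherwise $\Lambda=O(d)$, and the theorem follows from $R^*\ge1$.

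*Step 2: sparse vectors have high frequencies.* We claim that
$$
\Big\|\sum_m\xi_mu_m\Big\|_4^2\le4^d\sum_m[m]^{1/2}\xi_m^2. \tag{17}
$$
For $d=1$, the function on the left is the real part of $g(\vartheta)=\sum_m\xi_m'e^{\mathrm i(m-1)\vartheta}$, where $\xi'_m$ is real and $|\xi_m'|\le\sqrt2|\xi_m|$. The points $\pm\vartheta_i$ are $2n$ equally spaced points on the circle, $|g|$ is even, and $g^2$ has frequencies $0,\dots,2n-2$. Parseval's identity and Cauchy–Schwarz give
$$
\|g\|_4^4=\sum_s\Big(\sum_{m+m'=s}\xi'_m\xi'_{m'}\Big)^2\le\pi\Big(\sum_mm^{1/2}\xi_m'^2\Big)^2,
$$
because $\sum_{m=1}^{s-1}(m(s-m))^{-1/2}\le\pi$. As $2\sqrt\pi\le4$, this proves (17) for $d=1$. The general case follows one coordinate at a time by Minkowski's inequality.

Let $z$ have density $p>0$ and coefficients $\hat z_m=\langle z,u_m\rangle$. The dual form of (17) and Hölder's inequality give
$$
\sum_m[m]^{-1/2}\hat z_m^2\le4^d\|z\|_{4/3}^2\le4^dp^{1/2}\|z\|_2^2.
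$$
With $P=4\cdot16^dp$, it follows that
$$
\sum_{[m]>1/P}\hat z_m^2\ge\tfrac12\|z\|_2^2. \tag{18}
$$

*Step 3: the charge of one column.* Let $z$ be a nonzero column of an $\epsilon$-accurate $Z$, and put $h=\frac32a^d$. By (1) and (16), $z\otimes z\preceq h(W+\epsilon I)$. This gives the first inequality below, and (18) then gives the second:
$$
\sum_m\frac{\hat z_m^2}{[m]^{-2}+\epsilon}\le h,\qquad\|z\|_2^2\le2h(P^2+\epsilon). \tag{19}
$$
Define the charge of $z$ by
$$
Y(z)=\sum_{[m]\le n}[m]\,\hat z_m^2.
$$
We show that $Y(z)\le6hP$.

Suppose first that $P^2\ge\epsilon$. The terms with $[m]\le1/P$ contribute at most $\|z\|_2^2/P\le4hP$. For the remaining terms, $\epsilon\le n^{-2}$ gives
$$
[m]\le P[m]^2\le\frac{2P}{[m]^{-2}+\epsilon}.
$$
By (19), they contribute at most $2hP$.

Suppose instead that $P^2<\epsilon$. Since $\|u_m\|_\infty^2\le2^d$, every coefficient satisfies $\hat z_m^2\le2^dp\|z\|_2^2\le2^{d+2}ph\epsilon$. Also
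$$
\sum_{[m]\le n}[m]\le n^3\sum_m[m]^{-2}\le2^dn^3.
$$
As $\epsilon n^3\le1$, we get $Y(z)\le4^{d+1}ph\le hP$.

*Step 4: the total charge.* Summing over the columns gives
$$
\sum_jY(z_j)\le36(16a)^dR(Z).
$$
On the other hand, (1) implies $T_Z\succeq\frac12(T-\epsilon I)$. For $[m]\le n$, the assumption in Step 1 gives $\epsilon\le\frac12a^{-d}[m]^{-2}$. Hence
$$
\sum_jY(z_j)=\sum_{[m]\le n}[m]\langle u_m,T_Zu_m\rangle\ge\frac{a^{-d}}4\sum_{[m]\le n}\frac1{[m]}\ge\frac{a^{-d}}4\cdot\frac{(\ln n)^d}{d!}.
$$
The last step compares the sum with the integral of $1/(s_1\cdots s_d)$ over $\{s_j\ge1,\ s_1\cdots s_d\le n\}$. Combining the two estimates and using $d!\le d^d$ proves the theorem. ∎

This completes the proof of Theorem 1.

### 4.3 Other Kernels

Theorem 4 uses the kernel only through its restriction to a cube, so the high-dimensional barrier is not specific to the Laplacian kernel. Consider the following two families:

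- product kernels $\prod_j\psi(x_j-x_j')$, where $\psi$ is a real continuous positive definite function with $\psi(0)=1$ that vanishes at infinity;
- radial kernels $\int_0^\infty e^{-s|x-x'|^2}d\nu(s)$, where $\nu$ is a fixed probability measure that is not concentrated at $0$.

The first family contains the usual RB kernels. The second contains the Gaussian, Matérn and rational quadratic kernels.

**Theorem 6.** *For each kernel above, with constants that may depend on the kernel,*
$$
R^*(d,\epsilon)\ge\frac c\Lambda\,\epsilon^{-1+C/\ln(d/\Lambda)}\qquad\text{for }d\ge2\Lambda.
$$
*Hence $R^*=\epsilon^{-1+o(1)}$ when $d=\omega(\Lambda)$. For the Gaussian kernel, $R^*=\epsilon^{-o(1)}$ holds if and only if $d=o(\Lambda)$.*

*Proof.* A product kernel has the form (11) on a cube of side $s$, with $1-2u=\psi(s)$. Every $u\in(0,1/2)$ occurs by continuity, so the proof of (15) is unchanged.

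For a radial kernel, choose $s_0>0$ with $\nu_0=\nu([s_0,2s_0])>0$. On a $d'$-dimensional cube of side $\ell$, the Gaussian with parameter $s$ has the form (11) with $u(s)=(1-e^{-s\ell^2})/2$. Choose $\ell$ so that $u(2s_0)=t/d'$. By concavity, $t/(2d')\le u(s)\le t/d'$ on $[s_0,2s_0]$. Hence (15) holds with $\gamma_t=\nu_02^{-t}/(7\sqrt t)$, which gives the stated bound.

Now take the Gaussian kernel. If $d\ge\delta\Lambda$, apply the bound at precision $e^{-\Lambda'}\ge\epsilon$, where $\Lambda'=\min(\Lambda,de^{-2C})$ and $C\ge1$. It gives $R^*\ge ce^{\Lambda'/2}/\Lambda'=\epsilon^{-\Omega(1)}$.

For the converse, write $e^{-(a-a')^2/2}=\int g_ag_{a'}$ with $g_a(s)=(2/\pi)^{1/4}e^{-(s-a)^2}$. Choose a smooth $\eta$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\eta(s-n)^2=1$. Expand each $\eta(\cdot-n)g_a$ in the real Fourier basis of $[n-1,n+1]$. By Parseval's identity, the coefficients form an exact feature map. Integration by parts shows that they decay faster than any power of the frequency and of $|n-a|$, uniformly in $a$.

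Thus, for each $\theta\in(0,1)$, the $\theta$-th powers of the squared coefficients sum to at most some $C_\theta<\infty$. For the tensor product, the bound is $C_\theta^d$. Keeping the entries whose square is at least $\beta$ leaves at most $C_\theta^d\beta^{-\theta}$ entries and deletes squared mass at most $C_\theta^d\beta^{1-\theta}$. Choose $\beta$ to make the deleted mass at most $\epsilon/9$. By (10),
$$
R^*(d,\epsilon)\le C_\theta^{d/(1-\theta)}(9/\epsilon)^{\theta/(1-\theta)}.
$$
Since $\theta$ is arbitrary, $R^*=\epsilon^{-o(1)}$ when $d=o(\Lambda)$. ∎

## 5. Conclusions

We determined how much sparsity can accelerate the feature maps of the Laplacian kernel. Below dimension $\log(1/\epsilon)$, multiscale binning needs $(\Theta(\log(1/\epsilon)/d))^d$ nonzeros per sample, and no feature map needs fewer. Above that dimension, pruned RB gains a factor $\exp(\Theta(\Lambda/\ln(d/\Lambda)))$ over the $1/\epsilon$ features of dense maps, up to a logarithmic factor, and no feature map can guarantee a gain of larger order in the exponent. In superlogarithmic dimension the rate $1/R$ is therefore optimal up to $R^{o(1)}$, and the same holds for the Gaussian and Matérn kernels.

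The constants in the two exponents of (5) do not match, and the upper bound in (5) is proved only for the Laplacian kernel. Algorithm 1 takes polynomial time rather than time proportional to its output. The lower bounds concern explicit feature matrices and do not restrict algorithms that never form one.
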